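# The Minimax Regret of the Probabilistic Maximum Coverage Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probabilistic maximum coverage (PMC) bandit in its standard form. On each of $T$ rounds, an agent picks any $K$ out of $L$ random subsets of $M$ items, observes them, and earns the size of their union. All memberships are independent. The best known regret bound is $\tilde O(M\sqrt{LT})$, but the lower bound that matches it uses perfectly correlated items and a restricted action set. We determine the minimax regret of the standard problem, up to logarithmic factors, for all $M$, $K$, $L\ge 3K$ and $T\ge LM$. It equals $\sqrt{LT}$ times $M^{1/2}K^{1/4}$ for $K\le M^{2/3}$, times $M/\sqrt K$ for $M^{2/3}\le K\le M$, and times $\sqrt M$ for $K\ge M$. Thus the regret first grows and then falls with the batch size, and the best batch-size independent bound is $\tilde\Theta(M^{2/3}\sqrt{LT})$. Our algorithm makes one call per round to a coverage oracle, which may be approximate. We also show that for arbitrary action sets the rate is $\tilde\Theta(\sqrt{M\min\{M,K\}LT})$.

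## 1. Introduction

In a combinatorial multi-armed bandit (CMAB), an agent repeatedly plays a batch of arms, observes each of them, and earns a reward that may be nonlinear in their parameters. The PMC bandit has been a leading example since the framework was introduced (Chen et al., 2013). Its arms are $L$ sources, such as web pages, and its items are $M$ targets, such as users. Source $j$ reaches target $i$ with an unknown probability, independently of all other pairs. The agent selects $K$ sources and wants to reach as many targets as possible.

Merlis and Mannor (2019) proved a regret bound of $\tilde O(M\sqrt{LT})$, with no polynomial dependence on $K$. Their model allows arbitrary correlations and arbitrary action sets, and they showed that the bound is tight in this generality. In their hard instance, all items are copies of one item and $K-1$ arms of the batch are fixed. They left two directions open: independent items, and the complete action set of all $K$-subsets. The standard PMC problem has both features, so its regret has remained unknown.

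We show that its minimax regret is $\tilde\Theta(\sqrt{\Phi(M,K)LT})$, where

$$
\Phi(M,K)=\begin{cases} M\sqrt K, & K\le M^{2/3},\\ M^2/K, & M^{2/3}\le K\le M,\\ M, & K\ge M.\end{cases}\tag{1}
$$

For every batch size, this improves the known upper bound by a factor between $M^{1/3}$ and $M^{1/2}$. The table lists the coefficient of $\sqrt{LT}$ in the minimax regret, omitting logarithms. The second row is new. It shows that neither feature alone improves the batch-size independent bound, while the two together do.

| | Arbitrary action set | All $K$-subsets |
|---|---|---|
| Correlated items | $M$ | $M$ |
| Independent memberships | $\sqrt{M\min\{M,K\}}$ | $\sqrt{\Phi(M,K)}\le M^{2/3}$ |

The upper bound comes from a relation between variance and local optimality. The variance that an arm contributes to the estimated reward of a batch is at most the gain from adding a second, independent copy of that arm. In a locally optimal batch, adding any outside arm gains $O(M/K)$. A copy of an inside arm may gain more, but a double counting argument limits the average to about $M/\sqrt K$. A union bound over batches multiplies this by $K$, which gives the first line of (1). An item-by-item argument gives the other two.

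We then prove that each of these losses is necessary. The hard instances use deterministic items to force every good batch to evaluate a low-degree polynomial over a finite field. The polynomial selects which random items remain uncovered, and the rest of the batch masks half of them. Comparing two arms then amounts to comparing the $\ell_1$ norms of two noisy vectors.

## 2. Related Work

The PMC bandit was introduced by Chen et al. (2013), and the analysis of Wang and Chen (2017) gives regret $\tilde O(M\sqrt{KLT})$. Merlis and Mannor (2019) removed the factor $\sqrt K$ using Gini-weighted smoothness. They later proved lower bounds for general rewards (Merlis and Mannor, 2020), again with identical items in the PMC case. Liu et al. (2022) treat PMC with independent edges and remove the remaining logarithms in $K$ from the leading term. Their bounds sum over $ML$ edges with a smoothness coefficient of order $\sqrt M$, so the dependence on $M$ is unchanged. Recent reductions for monotone stochastic optimization (Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026) scale with the range of the reward, which here is $M$.

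The single-item problem is closely related to cascading bandits (Kveton et al., 2015), whose minimax regret is $\tilde\Theta(\sqrt{LT})$ (Vial et al., 2022). Our Lemma 9 uses probabilities of order $1/K$, as the latter work does.

Our exploration bonus has the square-root form of ESCB (Combes et al., 2015; Degenne and Perchet, 2016). Perrault et al. (2019) exploited the submodularity of such bonuses. We represent the bonus as a coverage function, so that an ordinary PMC oracle can optimize it.

The lower bound borrows three tools. Encoding consistency constraints by coverage goes back to hardness of approximation (see Feige, 1998). Graphs of polynomials are a standard family of sets with small intersections (Nisan and Wigderson, 1994). Moment-matching priors for the $\ell_1$ norm are due to Lepski et al. (1999) and Cai and Low (2011).

## 3. Preliminaries

There are $L$ arms and $M$ items. Item $i$ has a known weight $w_i\in[0,1]$, and $\bar M=\sum_iw_i\ge1$. The action set $\mathcal A$ consists of nonempty batches of at most $K$ arms. It is *complete* if it is the family of all $K$-subsets of $[L]$.

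On round $t$, the agent plays $A_t\in\mathcal A$ and observes $X_{ij}(t)\in[0,1]$ for all $i\in[M]$ and $j\in A_t$. The matrices $X(t)$ are i.i.d. with mean $p$. We call a pair $(i,j)$ an edge. We say that *items are independent* if the rows of $X(t)$ are independent, and that *edges are independent* if all its entries are. Define

$$
u_i(A)=\prod_{j\in A}(1-p_{ij}),\qquad r(A)=\sum_i w_i\bigl(1-u_i(A)\bigr).
$$

Fix a maximizer $A^*$ of $r$ over $\mathcal A$, with value $r_{\max}$.

An $(\alpha,\beta)$-oracle receives a weighted coverage function $F$ of this form, on any number of items. With probability at least $\beta$, it returns a batch with $F(A)\ge\alpha\max_{\mathcal A}F$. For the complete action set, the greedy algorithm is a $(1-1/e,1)$-oracle (Nemhauser et al., 1978). The regret is

$$
R(T)=\alpha\beta\, r_{\max}T-\sum_{t=1}^T\mathbb E[r(A_t)].
$$

Let $\Delta_A=\alpha r_{\max}-r(A)$. Let $\Delta_{j,\min}$ be the smallest positive gap of a batch that contains $j$, or $\infty$ if there is none. We write $\mathrm{kl}$ for the Bernoulli relative entropy and use two standard inequalities.

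**Lemma 1 (Bernstein and Chernoff–Hoeffding inequalities).** *Let $x>0$.*

1. *If $S$ is a sum of independent centered variables, each bounded by $b$ in absolute value, and $\mathrm{Var}(S)\le V$, then $\Pr\{|S|>\sqrt{2Vx}+bx\}\le2e^{-x}$.*
2. *If $\hat p$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$, then $\Pr\{\mathrm{kl}(\hat p,p)>x/n\}\le2e^{-x}$.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. We set $\Psi(M,K)=M\min\{M,K\}$ and $\iota=2\log(4LMT)$.

## 4. Algorithm

An upper confidence bound on every edge adds up to a bonus that is linear in $M$. We therefore leave the empirical means as they are, and explore through a few *phantom items* that are covered mostly by rarely played arms.

---

**Algorithm 1: Phantom-UCB**

Set $k_0=1+\lceil\log_4T\rceil$, $\omega_0=402\bar M$, and $\omega_k=6\cdot2^{-k}\sqrt{\bar M}$ for $k\in[k_0]$. Set $W=409\bar M$. On each round $t=1,\dots,T$:

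1. For every arm $j$ that has been played, let $n_j$ be the largest power of two not exceeding its number of plays. Let $\hat p_{ij}$ be the average of the first $n_j$ observations of edge $(i,j)$, and let $c_j=\iota/n_j$. For an unplayed arm, set $\hat p_{ij}=0$ and $c_j=\iota$.
2. Let $F$ be the coverage function with the $M$ real items, covered with probabilities $\hat p$, and with phantom items $k=0,\dots,k_0$. Phantom $k$ has weight $\omega_k$, and arm $j$ covers it with probability $1-e^{-4^kc_j}$.
3. Let $A=\mathrm{Oracle}(F)$.
4. If $\mathcal A$ is complete, repeat the following while some $j\notin A$ has $F(A\cup\{j\})-F(A)>2W/K$: replace $A$ by the $K$-subset of $A\cup\{j\}$ with the largest value of $F$.
5. Play $A_t=A$.

---

Write $\hat u_i$ and $\hat r$ for $u_i$ and $r$ evaluated at $\hat p$, and let $c(A)=\sum_{j\in A}c_j$. Then

$$
F(A)=\hat r(A)+B(A),\qquad B(A)=\sum_{k=0}^{k_0}\omega_k\bigl(1-e^{-4^kc(A)}\bigr),\qquad 0\le F\le W.
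$$

By submodularity, the losses from deleting single arms of a set sum to at most $W$. Hence some arm of $A\cup\{j\}$ can be deleted at a loss of at most $W/(K+1)$. Each iteration of step 4 therefore increases $F$ by more than $W/K$, and there are at most $K$ iterations. With the greedy oracle, the algorithm runs in polynomial time.

**Theorem 2.** *If items are independent, let $\Xi=\Psi(\bar M,K)$. If edges are independent and $\mathcal A$ is complete, let $\Xi=\Phi(\bar M,K)$ instead. In both cases, Phantom-UCB with any $(\alpha,\beta)$-oracle satisfies*

$$
R(T)\lesssim\iota^{3/2}\sqrt{\Xi LT}+\iota^{5/2}\bar ML .
$$

The same analysis gives a problem dependent bound.

**Corollary 3.** *Under the assumptions of Theorem 2,*

$$
R(T)\lesssim\iota^3\,\Xi\sum_{j=1}^L\frac1{\Delta_{j,\min}}+\iota^{7/2}\bar ML .
$$

In the standard problem, the corollary replaces the factor $\bar M^2$ of earlier bounds by $\Phi\le\bar M^{4/3}$. It has a higher power of $\log T$, so the improvement concerns the problem size rather than the limit $T\to\infty$ on a fixed instance.

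## 5. Proving the Regret Upper Bounds

We first bound the estimation error $\mathrm{err}(A)=|\hat r(A)-r(A)|$. For a given round and batch, define

$$
\sigma_i^2=\hat u_i(A)\sum_{j\in A}p_{ij}c_j .
$$

**Lemma 4.** *Suppose that items are independent. There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds in every round. For all $i,j$,*

$$
p_{ij}\le2\hat p_{ij}+2\min\{1,c_j\}.\tag{2}
$$

*Every batch $A$ with $c=c(A)\le1$ satisfies:*

- *(a) $\mathrm{err}(A)\le\sqrt{2\bar Mc}+201\bar Mc$, if $A=A^*$.*
- *(b) $\mathrm{err}(A)\lesssim\sqrt{\Psi(\bar M,K)\,c}+\bar Mc$.*

*If edges are independent, it also satisfies:*

- *(c) $\mathrm{err}(A)\lesssim\sqrt{K\sum_iw_i\sigma_i^2}+\bar Mc$, if $K\le\bar M$.*
- *(d) $\mathrm{err}(A)\lesssim\sqrt\iota\,\bigl(\sum_iw_i\sigma_i+\sqrt{\bar Mc}+\bar Mc\bigr)$.*

The proof is in Appendix A. The bonus only has to cover the error in (a), which involves no union bound over batches. The next lemma, proved in Appendix B, says that it does so without excess.

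**Lemma 5.** *Every batch satisfies $B(A)\lesssim\sqrt{\bar Mc(A)}+\bar Mc(A)$. On $\mathcal E$, we have $F(A^*)\ge r_{\max}$ in every round.*

From now on, a subscript $t$ means that a quantity is evaluated on round $t$ at the batch $A_t$. In particular, $c_t=c(A_t)$ and $\Delta_t=\Delta_{A_t}$. We write $c_j(t)$ for the value of $c_j$ on round $t$. An arm is played at most $n$ times while $n_j=n$, so

$$
\sum_{t:\,j\in A_t}c_j(t)\le\iota(2+\log_2T)\le\iota^2.\tag{3}
$$

The complete action set enters through the following consequence of step 4.

**Lemma 6.** *Let $\mathcal A$ be complete. On $\mathcal E$, if $c_t\le1$ and $A_t\subseteq J\subseteq[L]$, then*

$$
\sum_iw_i\hat u_{it}\sum_{j\in J}p_{ij}\lesssim\frac{\bar M|J|}K .
$$

*Proof.* Let $j\notin A_t$. Counting only the real items and phantom $0$, the stopping rule of step 4 gives

$$
\frac{2W}K\ge\sum_iw_i\hat u_{it}\hat p_{ij}+\omega_0e^{-c_t}(1-e^{-c_j})\ge\sum_iw_i\hat u_{it}\hat p_{ij}+\bar M\min\{1,c_j\}.
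$$

By (2), it follows that $\sum_iw_i\hat u_{it}p_{ij}\le4W/K$.

For the arms inside the batch, put $s=\sum_{j\in A_t}\hat p_{ij}$. Then (2) gives $\hat u_{it}\sum_{j\in A_t}p_{ij}\le e^{-s}(2s+2)\le4$. These arms contribute at most $4\bar M\le4\bar M|J|/K$ in total. ∎

Lemma 6 controls the gain of a typical arm against the played batch. We need to control the variance of the played arms themselves. The next lemma does this by summing over rounds for each item separately.

**Lemma 7.** *Let $\mathcal A$ be complete. Let $\mathcal T$ be a set of $\tau$ rounds with $c_t\le1$, and let $J$ contain all arms played on these rounds. On $\mathcal E$,*

$$
\sum_{t\in\mathcal T}\sum_iw_i\sigma_{it}\lesssim\iota\bar M\sqrt{\frac{|J|\tau}K},\qquad
\sum_{t\in\mathcal T}\sum_iw_i\sigma_{it}^2\lesssim\iota^2\frac{\bar M|J|}{\sqrt K}.
$$

*Proof.* All sums over $t$ run over $\mathcal T$. Put $P_i=\sum_{j\in J}p_{ij}$ and $s_{it}=\sum_{j\in A_t}p_{ij}c_j(t)$, so that $\sigma_{it}^2=\hat u_{it}s_{it}$. By (3) and Lemma 6, there is $Q\lesssim\bar M|J|/K$ such that

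$$
s_{it}\le c_t,\qquad\sum_ts_{it}\le\iota^2P_i,\qquad\sum_tc_t\le\iota^2|J|,\qquad\sum_iw_i\hat u_{it}P_i\le Q .
$$

Applying Cauchy–Schwarz over rounds and then over items gives the first claim:

$$
\sum_{t,i}w_i\sigma_{it}\le\iota\sum_iw_i\sqrt{P_i\sum_t\hat u_{it}}\le\iota\sqrt{\bar M\tau Q}.
$$

For the second claim, let $S_i=\sum_t\sigma_{it}^2$. We have both $S_i\le\iota^2P_i$ and $S_i\le\sum_tc_t\hat u_{it}$. Multiplying the two bounds yields

$$
\sum_iw_iS_i^2\le\iota^2\sum_tc_t\sum_iw_i\hat u_{it}P_i\le\iota^4|J|Q .
$$

Hence $\sum_iw_iS_i\le\iota^2\sqrt{\bar M|J|Q}$, again by Cauchy–Schwarz. ∎

**Proof of Theorem 2.** Call a round successful if the oracle meets its guarantee on it. The expected sum of gaps over unsuccessful rounds is at most $(1-\beta)\alpha r_{\max}T$. Thus $R(T)$ is at most the expected sum of $\Delta_t$ over successful rounds. The complement of $\mathcal E$ contributes at most $\bar M$ to this expectation.

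It suffices to show the following on $\mathcal E$. For every set $\mathcal T$ of $\tau$ successful rounds, with $J=\bigcup_{t\in\mathcal T}A_t$,

$$
\sum_{t\in\mathcal T}\Delta_t\lesssim\iota^{3/2}\sqrt{\Xi|J|\tau}+\iota^{5/2}\bar M|J|.\tag{4}
$$

By (3) and Cauchy–Schwarz,

$$
\sum_{t\in\mathcal T}c_t\le\iota^2|J|,\qquad\sum_{t\in\mathcal T}\sqrt{c_t}\le\iota\sqrt{|J|\tau}.\tag{5}
$$

A round with $c_t>1$ has $\Delta_t\le\bar Mc_t$, so such rounds contribute at most $\iota^2\bar M|J|$. We may therefore assume that $c_t\le1$ on $\mathcal T$.

Step 4 does not decrease $F$, so Lemma 5 gives $F(A_t)\ge\alpha F(A^*)\ge\alpha r_{\max}$. Consequently,

$$
\Delta_t\le\mathrm{err}(A_t)+B(A_t).
$$

Since $\Xi\ge\bar M$, Lemma 5 and (5) bound the sum of the bonuses by the right side of (4). For $\Xi=\Psi$, Lemma 4(b) and (5) do the same for the errors. For $\Xi=\Phi$, there are two cases.

- If $K\le\bar M^{2/3}$, use Lemma 4(c). By Cauchy–Schwarz and Lemma 7,
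$$
\sum_{t\in\mathcal T}\sqrt{K\sum_iw_i\sigma_{it}^2}\lesssim\iota\sqrt{\bar M\sqrt K\,|J|\tau}.
$$
- If $K>\bar M^{2/3}$, use Lemma 4(d). By Lemma 7,
$$
\sqrt\iota\sum_{t\in\mathcal T}\sum_iw_i\sigma_{it}\lesssim\iota^{3/2}\sqrt{(\bar M^2/K)\,|J|\tau}.
$$

In both cases, (5) handles the remaining terms. This proves (4). ∎

**Proof of Corollary 3.** Work on $\mathcal E$. For $\delta=2^{-k}\bar M$ with $1\le k\le\lceil\log_2T\rceil$, apply (4) to the successful rounds with $\Delta_t\in(\delta,2\delta]$. Let $R_\delta$ be their total gap and $J_\delta$ their set of arms. There are at most $R_\delta/\delta$ such rounds, and solving (4) for $R_\delta$ gives

$$
R_\delta\lesssim\iota^3\,\Xi|J_\delta|/\delta+\iota^{5/2}\bar ML .
$$

An arm $j$ belongs to $J_\delta$ only if $\delta\ge\Delta_{j,\min}/2$, so $\sum_\delta|J_\delta|/\delta\le4\sum_j1/\Delta_{j,\min}$. Rounds with smaller gaps contribute at most $\bar M$. ∎

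## 6. Lower Bounds

In this section $\alpha=\beta=1$, all weights equal one, and all edges are independent Bernoulli variables.

**Theorem 8.** *Let $L\ge3K$ and $T\ge LM$.*

1. *For the complete action set, every algorithm has an instance with $R(T)\gtrsim\sqrt{\Phi(M,K)LT}\,/\log^{5/2}L$.*
2. *There is an action set for which every algorithm has an instance with $R(T)\gtrsim\sqrt{\Psi(M,K)LT}\,/\log L$.*

For $T\ge LM$ we have $ML\le\sqrt{MLT}$, so Theorems 2 and 8 match up to logarithmic factors. Taking $K=\lceil M^{2/3}\rceil$ shows that the exponent $2/3$ cannot be improved in any bound that holds for all batch sizes.

We start with a bound that holds for every $K$. It is proved in Appendix C.

**Lemma 9.** *For the complete action set, $L\ge3K$ and $T\ge L$, every algorithm has an instance with $R(T)\ge\sqrt{MLT}/80$.*

Applying this lemma to one item, and then making $M$ perfectly correlated copies of that item, gives the lower bounds in the first row of the table. The remaining bounds use instances of the following form.

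**Definition 10.** *An $(n,H,b,\epsilon_0)$-probing family is a family of instances with a common action set, indexed by $\theta\in[-\epsilon_0,\epsilon_0]^{n\times H}$, where $\epsilon_0\le1$. It has $n$ distinguished arms, called probes, and satisfies two conditions.*

1. *For each probe $a$ and each $h\in[H]$, arm $a$ has $b$ edges of mean $(1+\theta_{ah})/2$ and $b$ edges of mean $(1-\theta_{ah})/2$. No other edge depends on $\theta$.*
2. *There is a number $r_0$, independent of $\theta$, such that the best batch whose only probe is $a$ has reward $r_0+\frac b2\|\theta_a\|_1$. Every batch with $\kappa\ne1$ probes has reward at most $r_0-\epsilon_0bH\max\{1,\kappa\}$.*

**Lemma 11.** *There is a universal constant $H_0$ with the following property. If $H\ge H_0$, $n\ge18$ and $T\ge n/\epsilon_0^2$, then every algorithm has an instance in the family with*

$$
R(T)\gtrsim\frac{H\sqrt{bnT}}{\log H}.
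$$

The proof is in Appendix D.

**Proof of Theorem 8, part 2.** If $\min\{M,K\}$ is below a suitable universal constant, then $\Psi\lesssim M$ and Lemma 9 suffices. Otherwise, let

$$
H=\min\{K-1,\lfloor M/2\rfloor\},\qquad b=\lfloor M/(2H)\rfloor,\qquad n=L-2H\ge L/3 .
$$

For each $(h,s)\in[H]\times\{\pm1\}$, create a block of $b$ items, which probe $a$ covers with probability $(1+s\theta_{ah})/2$ each. Also create a mask arm $(h,s)$, which surely covers block $(h,-s)$. A batch consists of one probe $a$ and one mask arm $(h,s_h)$ for every $h$. Its reward is $\frac32bH+\frac b2\sum_hs_h\theta_{ah}$. This is a probing family with $\epsilon_0=1$ and $H^2b\gtrsim\Psi$, so Lemma 11 applies. ∎

For the complete action set, the reward itself must enforce this structure. The main obstacle is that playing several probes would normally cover more than playing one. We will make each probe useful only together with its own set of deterministic arms.

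**The construction.** Fix a prime $q\ge3$ and positive integers $d,\ell,b$, and put $m=\ell b$. The probes are indexed by $a\in\{0,1\}^d$. Probe $a$ corresponds to the polynomial $f_a(x)=\sum_{k=1}^da_kx^{k-1}$ over $\mathbb F_q$. The polynomials of two distinct probes agree at fewer than $d$ points.

The deterministic arms are divided into $K-1$ groups, which we call *slots*. Each $x\in\mathbb F_q$ has a *column* of $d+\ell$ slots.

- The *address slot* $(x,k)$, for $k\in[d]$, has one arm for each bit $z\in\{0,1\}$ and each input $y\in\mathbb F_q$. The output of this arm is $y+zx^{k-1}$. For $k=1$, only the input $0$ is present.
- The *mask slot* $(x,l)$, for $l\in[\ell]$, has one arm for each sign $s\in\{\pm1\}$.

Each slot outside the columns has a single arm. There are four kinds of items.

- *Anchors.* Every slot has $(d+2)m$ private items, surely covered by each of its arms.
- *Chain tests.* For $x,y\in\mathbb F_q$ and $k<d$, there is a block of $m$ items. It is surely covered by the arms of address slot $(x,k)$ with output different from $y$, and by the arms of address slot $(x,k+1)$ with input $y$.
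- *Agreement tests.* For each ordered pair $x\ne x'$ and each $k\in[d]$, there is a block of $m$ items. It is surely covered by the arms of address slot $(x,k)$ with bit $0$, and by the arms of address slot $(x',k)$ with bit $1$.
- *Targets.* For each $(x,y,l,s)\in\mathbb F_q^2\times[\ell]\times\{\pm1\}$, there is a block of $b$ items. It is surely covered by the arms of address slot $(x,d)$ with output different from $y$, and by the arm of mask slot $(x,l)$ with sign $-s$. If $y=f_a(x)$, probe $a$ covers each of its items with probability $(1+s\theta_{a,(x,l)})/2$.

All other edges have probability zero. This includes the edges of any arms and items added to bring the totals to $L$ and $M$.

**Lemma 12.** *With the complete action set, this is a $(2^d,\ q\ell,\ b,\ 1/(4q))$-probing family.*

*Proof.* Fix a batch with $\kappa$ probes. Call a column *regular* if the batch has exactly one arm in each of its slots. In a regular column $x$, let $z(x)\in\{0,1\}^d$ be the chosen bits and let $y_x$ be the output of the last address arm. Exactly $m$ targets of this column are not covered by deterministic arms: those in the blocks $(x,y_x,l,s_{x,l})$, where $s_{x,l}$ is the chosen sign. We call them *exposed*. Probe $a$ can cover them only if $f_a(x)=y_x$.

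Call the batch *canonical* if it consists of one probe $a$ and one arm from each slot, covers all tests, and has $y_x=f_a(x)$ for all $x$. A canonical batch exists for every $a$ and every choice of signs: use the bits of $a$ in each column, with the partial sums of $f_a(x)$ as inputs. Let $r_0$ be the number of items of the four kinds, minus $qm/2$. A canonical batch has reward

$$
r_0+\frac b2\sum_{x,l}s_{x,l}\,\theta_{a,(x,l)},
$$

and the maximum of this expression over signs is $r_0+\frac b2\|\theta_a\|_1$.

Define the *loss* of a batch as the expected number of uncovered items of the four kinds when $\theta=0$. We claim that every non-canonical batch satisfies

$$
\text{loss}\ge\frac{qm}2+\frac m2\max\{1,\kappa\}.\tag{6}
$$

Suppose that $E$ slots have no arm in the batch and $O$ slots have at least two. Counting arms gives $K\ge\kappa+(K-1-E)+O$, that is, $\kappa+O\le E+1$. The anchors contribute $(d+2)mE$ to the loss.

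*Case $\kappa=0$.* At most $2E+1$ columns are irregular, and each regular column loses its $m$ exposed targets. The loss is at least $(d+2)mE+m(q-2E-1)\ge m(q-1)$. This implies (6), because $q\ge3$.

*Case $\kappa\ge1$ and $E=0$.* Here $\kappa=1$ and $O=0$. Every column is regular and loses at least $m/2$ on its targets. Since the batch is not canonical, either a test is uncovered or some column loses all $m$ exposed targets. Either alternative gives (6).

*Case $\kappa\ge1$ and $E\ge1$.* Here $O\le E$, so at most $2E$ columns are irregular. Call a regular column *sound* if all its chain tests are covered. In a sound column each output equals the next input, so $y_x=f_{z(x)}(x)$.

If there is a sound column, fix one, $x_0$, and let $G$ be the set of sound columns whose bit string is $z=z(x_0)$. Otherwise let $G=\emptyset$. Each regular column outside $G$ leaves uncovered either one of its chain tests or one of its agreement tests with $x_0$. These tests are distinct for distinct columns, so each such column accounts for a loss of $m$.

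Now consider a column $x\in G$ whose exposed targets can be covered by at least two probes of the batch. This requires $\kappa\ge2$, and one of these probes satisfies $a\ne z$ and $f_a(x)=f_z(x)$. So there are at most $\kappa d\le2dE$ such columns. Every other column of $G$ loses at least $m/2$. Altogether,

$$
\text{loss}\ge(d+2)mE+\frac m2\,(q-2E-2dE)=\frac{qm}2+mE .
$$

Since $\kappa\le E+1\le2E$, this proves (6).

Finally, the reward is 1-Lipschitz in each edge probability. Each probe has $2qm$ edges that depend on $\theta$, and each of them moves by at most $\epsilon_0/2=1/(8q)$. Passing from $0$ to $\theta$ therefore changes the reward by at most $\kappa m/4$. By (6), every non-canonical batch has reward at most $r_0-\frac m4\max\{1,\kappa\}$. Since $m/4=\epsilon_0bH$ for $H=q\ell$, the lemma follows. ∎

**Proof of Theorem 8, part 1.** Let $C_0$ be a sufficiently large universal constant. If $K<C_0\log L$ or $M<C_0K\log L$, then $\Phi\lesssim M\log L$ and Lemma 9 suffices.

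Otherwise, let $d=\lfloor\log_2(L/2)\rfloor$, so that $n=2^d\in(L/4,L/2]$. By Bertrand's postulate, there is a prime $q$ between $\frac12\sqrt{K/(8d)}$ and $\sqrt{K/(8d)}$. Set

$$
\bar m=\Bigl\lfloor\frac M{4Kd}\Bigr\rfloor,\qquad\ell=\min\Bigl\{\bar m,\Bigl\lfloor\frac K{4q}\Bigr\rfloor\Bigr\},\qquad b=\Bigl\lfloor\frac{\bar m}\ell\Bigr\rfloor .
$$

For large $C_0$, these integers are positive, $q\ge\max\{3,H_0\}$ and $n\ge18$. Also, $\bar m/2\le m\le\bar m$. The construction fits within the given sizes:

- The columns use $q(d+\ell)\le K/8+K/4\le K-1$ slots.
- The slots contain at most $K+2q^2d+q\ell\le3K/2\le L/2$ arms.
- There are at most $K(d+2)m+2q^2dm+2q^2m\le4Kdm\le M$ items.

Moreover, $n/\epsilon_0^2=16q^2n\le LK\le T$, so Lemma 11 applies. We have $qm\asymp M/(d^{3/2}\sqrt K)$ and $H=q\ell\asymp\min\{qm,K\}$. Since $M\ge K$,

$$
H^2b=H\cdot qm\asymp\min\Bigl\{\frac{M^2}{d^3K},\frac{M\sqrt K}{d^{3/2}}\Bigr\}\ge\frac{\Phi(M,K)}{d^3}.
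$$

The theorem follows from $n>L/4$, $d\lesssim\log L$ and $H\le L$. ∎

## 7. Summary

We determined the minimax regret of the PMC bandit with independent edges, up to logarithmic factors, for both complete and arbitrary action sets. In the standard problem, the hardest batch size is about $M^{2/3}$, where the regret is about $M^{2/3}\sqrt{LT}$. The smoothness of the reward does not determine this rate, since the same reward gives a different rate for arbitrary action sets. The additional ingredient is that local optimality limits the variance of the batches that are played.

Several questions remain. We did not optimize the logarithmic factors or find the sharp coefficient of $\log T$ on fixed instances. Our lower bounds concern exact regret, and the regret against a fraction $\alpha<1$ of the optimum may be smaller. It would also be interesting to know whether local optimality reduces variance in the same way for influence maximization on general graphs.

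## Appendix A. Proof of Lemma 4

The successive observations of each arm, extended by fresh samples if necessary, form an i.i.d. sequence of vectors with independent coordinates. When edges are independent, we may draw all these sequences in advance, independently of each other. We prove inequalities for fixed counts $n_j\in\mathcal N=\{1,2,4,\dots\}\cap[1,T]$, and then take union bounds over the counts. Note that $|\mathcal N|\le\min\{T,\iota\}$.

Put $\delta_{ij}=\hat p_{ij}-p_{ij}$. For $j\in A$, define

$$
Z_j(A)=\sum_iw_iu_i(A\setminus\{j\})\,\delta_{ij},\qquad Z(A)=\sum_{j\in A}Z_j(A),\qquad v_j(A)=\sum_iw_iu_i(A)\,p_{ij}.
$$

The variable $Z_j(A)$ is a sum of independent centered terms bounded by $1/n_j$. Since $\mathrm{Var}(X_{ij})\le p_{ij}(1-p_{ij})$, its variance is at most $v_j(A)/n_j$. The inequality $se^{-s}\le1$ gives $u_i(A)\sum_{j\in A}p_{ij}\le1$, and hence $\sum_{j\in A}v_j(A)\le\bar M$.

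**The event.** Let $\mathcal E$ be the event that the following statements hold for all counts. The last two are included only when edges are independent.

- (E1) $\mathrm{kl}(\hat p_{ij},p_{ij})\le c_j$ for all $i,j$.
- (E2) $|Z_j(A^*)|\le\sqrt{2v_j(A^*)c_j}+c_j$ for all $j\in A^*$.
- (E3) $|Z_j(A)|\le\sqrt{2Kv_j(A)c_j}+Kc_j$ for all $A\in\mathcal A$ and $j\in A$.
- (E4) $|Z(A)|\le\sqrt{2K\sum_{j\in A}v_j(A)c_j}+Kc(A)$ for all $A\in\mathcal A$.
- (E5) $\sum_i\xi_i(G,n)\le2|G|\iota$ for all nonempty $G\subseteq[L]$ and all $n\in\mathcal N$.

To define $\xi_i=\xi_i(G,n)$, give every arm of $G$ the count $n$ and set

$$
Y_i=\sum_{j\in G}u_i(G\setminus\{j\})\,\delta_{ij},\qquad V_i=\frac{u_i(G)}n\sum_{j\in G}p_{ij}\le\frac1n .
$$

Then $\xi_i$ is the smallest $\xi\ge0$ for which $|Y_i|\le\sqrt{2V_i(\iota+\xi)}+(\iota+\xi)/n$.

Apply Lemma 1 with $x=\iota$ for (E1) and (E2), and with $x=K\iota$ for (E3) and (E4). Their failure probabilities are at most

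$$
2MLTe^{-\iota},\qquad2LTe^{-\iota},\qquad2(L^2Te^{-\iota})^K,\qquad2(LTe^{-\iota})^K .
$$

Each of these is at most $1/(8T)$.

For (E5), the $\xi_i$ are independent, and $\Pr\{\xi_i>x\}\le2e^{-\iota-x}$ for $x\ge0$ because $\mathrm{Var}(Y_i)\le V_i$. Integration gives $\mathbb Ee^{\xi_i/2}\le1+2e^{-\iota}$. By Markov's inequality,

$$
\Pr\Bigl\{\sum_i\xi_i>2|G|\iota\Bigr\}\le\exp(2Me^{-\iota})\,e^{-|G|\iota}\le2e^{-|G|\iota}.
$$

The sum of this bound over $G$ and $n$ is at most $4LTe^{-\iota}\le1/(4T)$. Hence $\Pr(\mathcal E)\ge1-1/T$. The rest of the proof takes place on $\mathcal E$.

**Consequences of (E1).** Since $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, every played arm satisfies $|\sqrt{\hat p_{ij}}-\sqrt{p_{ij}}|\le\sqrt{c_j}$. This proves (2), which is trivial when $c_j\ge1$. It also gives

$$
|\delta_{ij}|\le2\sqrt{p_{ij}c_j}+c_j\le p_{ij}/2+3c_j.\tag{7}
$$

Fix $A$ with $c=c(A)\le1$. All its arms have been played, because $\iota>1$. Consider the product Bernoulli laws with parameters $(\hat p_{ij})_{j\in A}$ and $(p_{ij})_{j\in A}$. The data processing inequality for the all-zero event gives $\mathrm{kl}(\hat u_i(A),u_i(A))\le c$, and so

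$$
\bigl|\sqrt{\hat u_i(A)}-\sqrt{u_i(A)}\bigr|\le\sqrt c.\tag{8}
$$

Let $\bar\sigma_i^2=u_i(A)\sum_{j\in A}p_{ij}c_j$. By (8), $\bar\sigma_i\le\sigma_i+c$.

**Linearization.** Fix an item $i$ and let $s=\sum_{j\in A}p_{ij}$. The function $x\mapsto\prod_{j\in A}(1-x_j)$ has zero pure second derivatives. Each mixed second derivative is a product that omits two factors. By (7), on the segment from $p$ to $\hat p$ such a product lies between $0$ and $\exp(-(s-2)/2+3c)\le e^{4-s/2}$. Also by (7), $\sum_{j\in A}|\delta_{ij}|\le2\sqrt{sc}+c$. The first-order Taylor remainder is therefore at most

$$
\tfrac12(2\sqrt{sc}+c)^2e^{4-s/2}\le(4s+1)e^{4-s/2}c\le200c .
$$

Summing over items gives

$$
\mathrm{err}(A)\le|Z(A)|+200\bar Mc.\tag{9}
$$

**Parts (a)–(c).** Summing (E2) over $j$ and applying Cauchy–Schwarz gives $|Z(A^*)|\le\sqrt{2\bar Mc}+c$. Together with (9), this proves (a).

In the same way, (E3) gives $|Z(A)|\le\sqrt{2K\bar Mc}+Kc$, which proves (b) for $K\le\bar M$. For $K>\bar M$, use the bound $\mathrm{err}(A)\le2\bar M\sqrt c$, which follows from (8).

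For (c), note that $\sum_{j\in A}v_j(A)c_j=\sum_iw_i\bar\sigma_i^2$. By (E4) and the triangle inequality,

$$
|Z(A)|\le\sqrt{2K\sum_iw_i\sigma_i^2}+\sqrt{2K\bar M}\,c+Kc .
$$

The claim follows from (9) and $K\le\bar M$.

**Part (d).** Partition $A$ into at most $\iota$ classes according to the count $n_j$. For a class $G$ with count $n$,

$$
\sum_{j\in G}Z_j(A)=\sum_iw_iu_i(A\setminus G)\,Y_i,\qquad|Y_i|\le\sqrt{2V_i\iota}+\sqrt{\frac{2\xi_i}n}+\frac{\iota+\xi_i}n .
$$

Since $c(G)=|G|\iota/n$, statement (E5) and Cauchy–Schwarz yield

$$
\Bigl|\sum_{j\in G}Z_j(A)\Bigr|\le\sum_iw_i\sqrt{2u_i(A)\sum_{j\in G}p_{ij}c_j}+2\sqrt{\bar Mc(G)}+3\bar Mc(G).
$$

Summing over the classes and applying Cauchy–Schwarz again,

$$
|Z(A)|\le\sqrt{2\iota}\sum_iw_i\bar\sigma_i+2\sqrt{\iota\bar Mc}+3\bar Mc .
$$

Part (d) now follows from $\bar\sigma_i\le\sigma_i+c$ and (9). ∎

## Appendix B. Proof of Lemma 5

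We use $\frac12\min\{1,x\}\le1-e^{-x}\le\min\{1,x\}$ for $x\ge0$. For any $c>0$, splitting the sum at $2^k=c^{-1/2}$ gives $\sum_{k\ge1}2^{-k}\min\{1,4^kc\}\le4\sqrt c$. Hence $B(A)\le24\sqrt{\bar Mc(A)}+402\bar Mc(A)$.

Now let $c=c(A^*)$. If $c>1$, phantom $0$ alone contributes at least $201\bar M\ge r_{\max}$.

If $c\le1$, phantom $0$ contributes at least $201\bar Mc$. Let $k\ge1$ be the smallest integer with $4^kc\ge1$. Since $c\ge1/T$, we have $k\le k_0$. Since $4^{k-1}c\le1$, we have $2^{-k}\ge\sqrt c/2$. Thus phantom $k$ contributes at least $\frac32\sqrt{\bar Mc}$. By Lemma 4(a), $B(A^*)\ge\mathrm{err}(A^*)$, and so $F(A^*)\ge r_{\max}$. ∎

## Appendix C. Proof of Lemma 9

Let $\rho=1/(4K)$, $\epsilon=\sqrt{L/(6MT)}\le1$ and $\rho'=(1+\epsilon)\rho$. For $S\subseteq[L]$, instance $S$ has $p_{ij}=\rho'$ for $j\in S$ and $p_{ij}=\rho$ otherwise. Then

$$
\mathrm{kl}(\rho,\rho')\le\frac{(\rho'-\rho)^2}{\rho'(1-\rho')}\le\frac{\epsilon^2}{2K}.
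$$

Draw a uniform $(K-1)$-set $S'$ and a uniform arm $j\notin S'$. Then $S=S'\cup\{j\}$ is a uniform $K$-set, and $j$ is uniform in $S$. Let $N_j$ be the number of plays of arm $j$, and let $\bar N$ be the average of $\mathbb E_{S'}N_j$ over this draw. We have

$$
\bar N\le\frac{KT}{L-K+1}\le\frac{3KT}{2L}\le\frac T2 .
$$

The relative entropy between the laws of the history under $S'$ and $S$ is $M\,\mathrm{kl}(\rho,\rho')\,\mathbb E_{S'}N_j$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_SN_j$ is at most

$$
\bar N+T\sqrt{\frac{\bar NM\epsilon^2}{4K}}\le\frac{3T}4 .
$$

On average over $S$, it follows that $\mathbb E_S\sum_t|S\setminus A_t|\ge KT/4$. Replacing a played arm outside $S$ by a missing arm of $S$ gains at least $M\epsilon\rho(1-\rho')^{K-1}\ge M\epsilon/(8K)$. The average regret is therefore at least $M\epsilon T/32\ge\sqrt{MLT}/80$. ∎

## Appendix D. Proof of Lemma 11

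We use the following result (Cai and Low, 2011, Lemma 1, together with Bernstein's estimate quoted there).

> For every even $D\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments of orders $0,\dots,D$ agree, and whose absolute means $\mu_s=\int|z|\,d\nu_s(z)$ satisfy $\mu_1-\mu_0\gtrsim1/D$.

**The priors.** Take $D=2\lceil\log_4(16H)\rceil$ and $\gamma=(\mu_1-\mu_0)/4\gtrsim1/\log H$. For $s\in\{0,1\}$, let $\pi_s$ be $\nu_s^{\otimes H}$ conditioned on the event $\bigl|\,\|z\|_1/H-\mu_s\bigr|\le\gamma$. By Chebyshev's inequality, this event has probability at least $15/16$ when $H\ge H_0$. Set

$$
N=\lceil8T/n\rceil,\qquad\epsilon=(8bN)^{-1/2},\qquad\Delta=\gamma\epsilon bH .
$$

The assumptions give $N\le9T/n\le T/2$ and $\epsilon\le\epsilon_0$.

Under the law $\mathbb P_\emptyset$, the vectors $\theta_a/\epsilon$ are drawn independently from $\pi_0$, and the algorithm is run on the resulting instance. The law $\mathbb P_a$ is the same, except that $\theta_a/\epsilon$ is drawn from $\pi_1$. Definition 10 implies two facts:

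- Under $\mathbb P_\emptyset$, a batch with $\kappa\ge2$ probes has gap at least $\kappa\Delta$.
- Under $\mathbb P_a$, a batch without probe $a$ has gap at least $\Delta$.

**The first $N$ observations of a probe.** Fix $h$ and suppose that $\theta_{ah}=\epsilon z$ with $z\sim\nu_s$. The corresponding $2bN$ observations can be recoded as signs $y_1,\dots,y_{2bN}$ that, given $z$, are i.i.d. with mean $\epsilon z$. Their density with respect to the uniform measure is

$$
g_s(y)=\int\prod_{l=1}^{2bN}(1+\epsilon zy_l)\,d\nu_s(z).
$$

Expand the product in the orthonormal basis of monomials. In $g_1-g_0$, all terms of degree at most $D$ cancel. Since $2bN\epsilon^2=1/4$,

$$
\|g_1-g_0\|_2^2\le4\sum_{k>D}\binom{2bN}k\epsilon^{2k}\le4\sum_{k>D}4^{-k}\le4\cdot4^{-D}.
$$

The total variation distance between these two laws is therefore at most $2^{-D}$. Summing over $h$ gives at most $H2^{-D}\le1/16$, and each of the two conditionings adds at most $1/16$. Hence the laws of the first $N$ observations of probe $a$ under $\pi_0$ and $\pi_1$ are within $3/16$ in total variation.

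**The regret.** If the expected regret under $\mathbb P_\emptyset$ is at least $\Delta T$, the final bound below already holds. Otherwise, the first fact gives $\sum_a\mathbb E_\emptyset N_a\le2T$, where $N_a$ is the number of plays of probe $a$. By Markov's inequality, some probe $a$ satisfies $\mathbb P_\emptyset\{N_a>N\}\le1/4$.

The event $\{N_a>N\}$ is determined by the first $N$ observations of $a$, the observation sequences of the other arms, and the randomness of the algorithm. The last two are independent of the first, and have the same law under $\mathbb P_\emptyset$ and $\mathbb P_a$. Thus

$$
\mathbb P_a\{N_a\le N\}\ge1-\frac14-\frac3{16}>\frac12 .
$$

By the second fact and $N\le T/2$, the expected regret under $\mathbb P_a$ is at least $\Delta T/4$. In both cases, some instance of the family has

$$
R(T)\ge\frac{\Delta T}4\ge\frac{\gamma H\sqrt{bnT}}{4\sqrt{72}}\gtrsim\frac{H\sqrt{bnT}}{\log H}.\qquad∎
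$$
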